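# Weak patterns and the limits of preprocessing for the robust spanning tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yaman, Karaşan and Pınar preprocess the robust spanning tree problem with interval data by testing single edges against the weak trees, that is, the trees that are minimum for some realization of the costs. We determine how many edges can be tested together. Whether some weak tree agrees with given decisions on two edges can be decided in linear time. For three edges, it is NP-hard even to distinguish the case where every robust tree agrees with the decisions from the case where no weak tree does. We also classify the recognition problem for every fixed set of admissible rational intervals: it is polynomial, or NP-complete but fixed-parameter tractable in the number of decisions, or NP-complete with three decisions. Finally, the convex hull of the weak trees of an $n$-node graph has worst-case extension complexity $2^{\Theta(n)}$.

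*Keywords:* Spanning tree; Interval data; Robust optimization; Preprocessing; Extended formulation

## 1. Introduction

This paper asks how far preprocessing by weak and strong edges can be strengthened. In the robust spanning tree problem each edge cost ranges independently over an interval, and one seeks a tree whose largest deviation from a minimum spanning tree is smallest. Yaman, Karaşan and Pınar [17] proved that every robust tree is weak. They recognized weak and strong edges in polynomial time and used them to fix variables in a mixed integer program.

The same reasoning applies to several edges at once. Call a choice of required and forbidden edges a *pattern*. If no weak tree agrees with a pattern, the pattern can be cut off from the program, and a branch-and-bound node that imposes it can be discarded. We obtain three main results.

1. Patterns of at most two edges can be tested in linear time. Unless P = NP, no polynomial rule rejects all three-edge patterns that agree with no weak tree while always sparing a robust tree. This holds whatever other arguments the rule uses (Theorems 2.2 and 3.1).
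2. If the intervals come from a fixed set, one parameter of that set decides which of three complexity classes the recognition problem falls into (Theorem 4.1).
3. An exact linear formulation of the convex hull of the weak trees needs $2^{\Omega(n)}$ inequalities in the worst case, even with auxiliary variables, and $2^{O(n)}$ always suffice (Theorem 5.1).

We also show that any fixed number of edges can be tested in polynomial time in planar graphs, whereas testing two elements is NP-complete in binary matroids.

Several earlier studies are related. The robust problem is NP-hard [2,3], and [8] gives a constant-factor inapproximability bound. These results do not settle the recognition of weak patterns, which is easy for one edge although the robust problem is hard. Aron and Van Hentenryck [1] accelerated the weak edge test and applied it, one edge at a time, throughout a search over selected and rejected edges. The single-element tests extend to matroids [10].

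The closest results come from partial inverse optimization, where interval data correspond to a weighted $\ell_\infty$ ball. Lai and Orlin [11] studied required elements under this norm. Bérczi, Mendoza-Cadena and Soto [4] give polynomial algorithms for matroids under the $\ell_\infty$ norm when the prescribed elements are all required or all forbidden. Those one-sided cases are not claimed here. To our knowledge, the results on mixed patterns and on the convex hull are new.

Our reductions use some familiar devices. Chains of clause stages come from the forbidden pairs problem [6]. Nodes isolated by the chosen tree appear in hardness proofs for the robust problem, such as [8]. Disjoint paths have been related to bilevel spanning trees in [5].

We use the following notation. The graph $G=(V,E)$ is simple and connected, with $n$ nodes and $m$ edges. Edge $e$ has a cost interval $[\ell_e,u_e]$ with rational endpoints, and a *scenario* selects a cost in each interval. The *robust deviation* $d_T$ of a spanning tree $T$ is the maximum, over all scenarios, of its cost minus the cost of a minimum spanning tree. The maximum is attained in the scenario $s_T$ with upper bounds on $T$ and lower bounds elsewhere [17, Proposition 3.1]. A *robust tree* minimizes $d_T$. For $f\notin T$, we write $T[f]$ for the path in $T$ between the ends of $f$.

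Section 2 characterizes weak patterns and gives the algorithms. Section 3 proves the lower bound for three edges. Section 4 classifies the sets of intervals, Section 5 treats linear formulations, and Section 6 concludes.

## 2. Weak patterns

In this section we reduce the recognition of weak patterns to a routing problem, and solve that problem in several cases.

### 2.1. A characterization

**Definition 2.1.** A spanning tree is *weak* if it is minimum in some scenario. A *pattern* is a pair $(I,O)$ of disjoint edge sets, and its *size* is $|I|+|O|$. A tree $T$ *agrees* with the pattern if $I\subseteq T$ and $O\cap T=\emptyset$. A pattern is *weak* if some weak tree agrees with it.

Robust trees are weak [17, Proposition 3.2]. Hence, if $(I,O)$ is not weak, the incidence vector of every robust tree satisfies
$$\sum_{e\in I}(1-x_e)+\sum_{f\in O}x_f\ge 1 .$$

The next lemma is Theorem 2.1 of [17] combined with the usual optimality conditions for spanning trees. It holds for matroid bases as well, with fundamental circuits in place of tree paths.

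**Lemma 2.1.** *A spanning tree $T$ is weak if and only if $\ell_e\le u_f$ for all $f\notin T$ and $e\in T[f]$.*

For non-degenerate intervals, the strict inequalities $\ell_e<u_f$ describe the minimal unionwise permanent set of [17, Theorem 3.1]. That set is therefore the set of weak trees after all intervals are shrunk slightly, and our algorithms apply to it too. In particular, by [17, Proposition 3.3], an edge $e$ is strong exactly when $(\emptyset,\{e\})$ is not weak for the shrunken data.

Given a pattern, define for $f\in O$ and $e\in I$
$$L_f=\{h\in E\setminus O:\ \ell_h\le u_f\},\qquad U_e=(I\setminus\{e\})\cup\{h\in E:\ u_h<\ell_e\}.$$
Components of an edge set are always taken on the node set $V$.

**Theorem 2.1.** *A pattern $(I,O)$ is weak if and only if there are paths $P_f\subseteq L_f$ joining the ends of $f$, for $f\in O$, such that the ends of each $e\in I$ lie in different components of*
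$$H_e=U_e\cup\bigcup\{P_f:\ f\in O,\ u_f<\ell_e\}.$$

**Proof.** Let $T$ be a weak tree that agrees with the pattern, and put $P_f=T[f]$. Lemma 2.1 gives $P_f\subseteq L_f$. For $e\in I$, let $K$ be the cut between the two components of $T\setminus\{e\}$. Every $h\in K$ has $u_h\ge\ell_e$, again by Lemma 2.1. The only tree edge in $K$ is $e$, and $e\notin P_f$ when $u_f<\ell_e$. Hence $K\cap H_e=\emptyset$.

Conversely, suppose the paths exist. Put $c_e=\ell_e$ for $e\in I$, and
$$c_h=\min\bigl(\{u_h\}\cup\{u_f:\ f\in O,\ h\in P_f\}\bigr)\qquad\text{for }h\notin I .$$
This is a scenario because $P_f\subseteq L_f$, and $c_f=u_f$ for $f\in O$. Run Kruskal's algorithm, placing edges of $I$ first and edges of $O$ last among edges of equal cost. All edges of $P_f$ precede $f$, so each $f\in O$ is rejected.

For $e\in I$, take a cut $K$ that contains $e$ and misses $H_e$. Every other edge $h\in K$ satisfies $h\notin I$ and $c_h\ge\ell_e$. Thus $e$ is the first edge of $K$ in the order, and it is accepted. □

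**Example 2.1.** Take nodes $a,b,c,d$. Give $f=\{a,b\}$ the interval $[0,3]$, give $e=\{a,c\}$ the interval $[4,7]$, and give $\{a,d\},\{d,c\},\{c,b\}$ the interval $[2,5]$. Every edge is weak and none is strong, so the tests of [17] fix no variable. The only candidate for $P_f$ is $a,d,c,b$, which joins the ends of $e$. Hence $x_e\le x_f$ holds for all weak trees. This excludes two of the eight spanning trees.

### 2.2. Tractable patterns

**Theorem 2.2.** *Weakness can be decided in time $O((|O|+1)m)$ if $I=\emptyset$, and in time $O(2^{|I|}(|I|+1)m)$ if $|O|\le1$. In particular, a pattern of size at most two can be tested in time $O(m)$.*

**Proof.** If $I$ or $O$ is empty, Theorem 2.1 asks for one connectivity test per prescribed edge.

Let $O=\{f\}$. Reject if some $e\in I$ has both ends in one component of $U_e$. Otherwise let $X_e$ and $Y_e$ be the components of $U_e$ containing its ends. Adding one path to $U_e$ joins $X_e$ to $Y_e$ exactly when the path meets both. For each $e\in I$ with $u_f<\ell_e$, choose one of these two sets. Then search for a path $P_f\subseteq L_f$ that avoids all chosen sets. There are at most $2^{|I|}$ choices. □

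The base 2 is optimal under the Strong Exponential Time Hypothesis [7]. That hypothesis implies that, for every $\varepsilon>0$, satisfiability of formulas in conjunctive normal form with $q$ variables cannot be decided in time $(2-\varepsilon)^q$ times a polynomial.

**Proposition 2.1.** *Under this hypothesis, there is no $\varepsilon>0$ for which patterns with $|O|=1$ can be tested in time $(2-\varepsilon)^{|I|}m^{O(1)}$.*

**Proof.** Given a formula with $p$ clauses, take nodes $z_0,\dots,z_p$ and a node $v_\lambda$ for each literal $\lambda$. For each occurrence of $\lambda$ in clause $j$, add a node. Join it to $z_{j-1}$ and $z_j$ with interval $[0,2]$, and to $v_\lambda$ with interval $[1,1]$. Forbid an edge $f=\{z_0,z_p\}$ with interval $[0,0]$. For each variable, require an edge with interval $[2,2]$ between its two literal nodes.

A path $P_f\subseteq L_f$ selects one occurrence in each clause. The ends of a required edge $e$ are connected in $H_e$ exactly when both literals of its variable are selected. So the pattern is weak if and only if the formula is satisfiable. □

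For planar graphs we use a theorem of Schrijver [15]. Its input is a planar digraph with $k$ terminal pairs, the set of arcs that each of the $k$ paths may use, and a list of the pairs of paths that must be node-disjoint. For fixed $k$, the existence of such paths can be decided in polynomial time.

**Proposition 2.2.** *For each fixed $k$, patterns of size $k$ in planar graphs can be tested in polynomial time.*

**Proof.** Embed $G$ in the plane. By planar duality, the ends of $e$ lie in different components of $H_e$ exactly when the faces on the two sides of $e$ are joined by a dual path that crosses no edge of $H_e\cup\{e\}$. This path is trivial if $e$ is a bridge.

Superimpose $G$ and its dual, with a new node where each edge crosses its dual edge. For $f\in O$, ask for a path between the ends of $f$ along the primal halves of edges in $L_f$. For $e\in I$, ask for a path between the two faces of $e$ along the dual halves of edges outside $U_e\cup\{e\}$. A primal and a dual path share a node exactly when they use the same edge of $G$. Thus Theorem 2.1 requires precisely that the paths of $f$ and $e$ be node-disjoint whenever $u_f<\ell_e$. Replace every edge by two opposite arcs and apply [15]. □

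## 3. Patterns of three edges

Hardness of recognizing weak patterns would not by itself limit preprocessing. A polynomial rule might use bounds on the robust deviation to reject all non-weak patterns together with some weak ones. The following theorem excludes this as well.

**Theorem 3.1.** *Given a graph with interval data and three edges $e,f,g$, it is NP-hard to distinguish between the following cases:*

*(a) every robust tree contains $e$ and avoids $f$ and $g$;*

*(b) no weak tree contains $e$ and avoids $f$ and $g$.*

*This holds for non-degenerate intervals whose endpoints are nonnegative integers bounded by a polynomial in $n$.*

### 3.1. The construction

Let $\Phi$ be a formula in conjunctive normal form with $p\ge1$ clauses and $q\ge1$ variables, in which each literal occurs at most twice. Satisfiability is NP-complete for such formulas: take formulas with at most three occurrences per variable [16] and eliminate pure literals.

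Create *junctions* $z_0,\dots,z_p$ and $y_0,\dots,y_q$. There are $N=p+q$ *stages*. Clause stage $j$ has junctions $z_{j-1},z_j$, and variable stage $i$ has junctions $y_{i-1},y_i$. Each stage has one *dummy* node.

For every literal $\lambda$ and every subset $X$, possibly empty, of the clauses containing $\lambda$, create a *bundle* of $|X|+1$ new nodes. These nodes are called *options* and are labeled $\lambda$. One of them belongs to the stage of the variable of $\lambda$, and one belongs to the stage of each clause in $X$. Every bundle $B$ thus has $|B|\le3$.

Let $n$ be the total number of nodes, and put $\eta=1/(2n)$ and $M=16n$. The edges are as follows.

| Edges | Interval |
|---|---|
| *Links*, from each option to both junctions of its stage | $[0,\,7+2\eta]$ |
| *Bypass edges*, from each dummy to both junctions of its stage | $[0,M]$ |
| $f=\{z_0,z_p\}$ and $g=\{y_0,y_q\}$ | $[3,3]$ |
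| $\{z_p,y_q\}$, and a path through the nodes of each bundle | $[4,M]$ |
| An edge from the variable option of each bundle $B$ to $z_0$ | $[4+\lvert B\rvert,\,M]$ |
| *Conflict edges*, from each clause option labeled $\lambda$ to each variable option labeled $\neg\lambda$ | $[7,7]$ |
| *Conflict edges*, from each clause dummy to $y_0$ and each variable dummy to $z_0$ | $[7,7]$ |
| $e=\{z_0,y_0\}$ | $[7+\eta,\,7+\eta]$ |

**Lemma 3.1.** *If $(\{e\},\{f,g\})$ is weak, then $\Phi$ is satisfiable.*

**Proof.** Take paths $P_f,P_g$ as in Theorem 2.1. Both $L_f$ and $L_g$ consist of the links and bypass edges. So $P_f$ passes through one option or dummy in every clause stage, and $P_g$ does so in every variable stage.

The set $H_e$ contains both paths and all conflict edges, and it separates $z_0$ from $y_0$. Hence no conflict edge joins the two paths. In particular, neither path visits a dummy. Set the labels on $P_g$ to true. No label on $P_f$ is the negation of a label on $P_g$, so every clause has a true literal. □

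### 3.2. The robust trees

Call a spanning tree *light* if it has no edge with upper bound $M$. Light trees exist, and they cost at most $8(n-1)$ in every scenario. So a light tree has deviation at most $8(n-1)$, and any other tree has deviation at least $M-8(n-1)>8(n-1)$. Every robust tree is therefore light.

A light tree $T$ *chooses* an option if it contains both links of that option. A bundle is *complete* if all its options are chosen. Let $a$ be the number of chosen options, let $b$ be the number of options in complete bundles, and let $r=|T\cap\{f,g\}|$.

Two chosen options in one stage would form a cycle. So would $f$ together with a chosen option in every clause stage, and likewise for $g$. Hence
$$b\le a,\qquad a+r\le N. \tag{1}$$

**Lemma 3.2.** *Every light tree $T$ satisfies*
$$d_T=7n-11-\bigl(4(a+r)+b\bigr)+\rho_T,$$
*where $\rho_T$ counts $2\eta$ for each link in $T$, plus $\eta$ if $e\in T$. In particular, $0\le\rho_T<1$.*

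**Proof.** In scenario $s_T$ the tree $T$ costs $7(n-1)-4r+\rho_T$. Let $\kappa(t)$ be the number of components formed by the edges of cost at most $t$ in this scenario. By Kruskal's algorithm, a minimum spanning tree costs $\int_0^\infty(\kappa(t)-1)\,dt$.

For $0\le t<4$, the bypass edges connect the junctions and dummies of the clause stages into one component, and those of the variable stages into another. Each option that is not chosen is attached to one of these by a link of cost 0. Each chosen option is isolated. Thus $\kappa(t)=a+2$.

For $4\le t<7$, the two large components are joined and every bundle is connected. An incomplete bundle lies in the large component. A complete bundle $B$ forms its own component exactly when $t<4+|B|$. For $t\ge7$ we have $\kappa(t)=1$, since $|B|\le3$.

The integral therefore equals $4(a+1)+b$. Subtracting it from the cost of $T$ gives the formula. □

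**Lemma 3.3.** *If $\Phi$ is satisfiable, every robust tree contains $e$ and avoids $f$ and $g$.*

**Proof.** By (1), the integer $4(a+r)+b$ is at most $5N$, with equality exactly when $a=b=N$ and $r=0$.

Fix a satisfying assignment and assign each clause to one of its true literals. For each true literal, take the bundle defined by the clauses assigned to it. These bundles contain exactly one option of each stage. The links of these options form two disjoint paths, which extend to a light tree with $a=b=N$.

By Lemma 3.2, every robust tree $T$ must also have $a=b=N$ and $r=0$. So $T$ avoids $f$ and $g$, and the links of its chosen options form a $z_0$–$z_p$ path $P$ and a $y_0$–$y_q$ path $Q$.

For each literal $\lambda$, let $C_\lambda$ consist of the clause options labeled $\lambda$ and the variable options labeled $\neg\lambda$. These sets partition the options. If $P$ meets $C_\lambda$, some bundle labeled $\lambda$ is complete. The chosen option of that variable then has label $\lambda$, so $Q$ misses $C_\lambda$. Every conflict edge either lies within one $C_\lambda$ or is the only conflict edge at a dummy. Consequently $P$, $Q$ and the conflict edges do not connect $z_0$ to $y_0$.

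Suppose $e\notin T$. Then $T[e]$ contains a link outside $P\cup Q$. Exchanging this link for $e$ preserves $a$, $b$ and $r$, and lowers $\rho_T$ by $\eta$. This contradicts the robustness of $T$. □

**Proof of Theorem 3.1.** By Lemmas 3.1 and 3.3, case (a) holds if $\Phi$ is satisfiable and case (b) holds otherwise.

All endpoints and deviations are multiples of $\eta$. Raise every upper bound by $\eta/n$. This changes no comparison in Lemma 2.1, and it raises each deviation by an amount in $[0,\eta)$. So the weak trees are unchanged and no new tree becomes robust. Finally, multiply all endpoints by $2n^2$. □

### 3.3. Consequences

Call a rule for rejecting patterns *safe* if it never rejects a pattern with which all robust trees agree. Any rule that always preserves at least one optimal solution is safe.

**Corollary 3.1.** *Some safe polynomial rule rejects all non-weak patterns of size at most two. Unless P = NP, no safe polynomial rule rejects all non-weak patterns of size three.*

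**Corollary 3.2.** *For fixed values of $|I|$ and $|O|$, recognizing weak patterns is polynomial if $|I|=0$ or $|O|\le1$, and NP-complete otherwise.*

**Proof.** Lemma 2.1 gives membership in NP. Apply Theorems 2.2 and 3.1. A pattern can be padded by attaching a required pendant edge, or a pendant triangle with equal intervals and one forbidden edge. □

The single-element tests hold for all matroids, but the two-edge test does not carry over unless P = NP.

**Corollary 3.3.** *For a matroid given by a binary matrix, it is NP-complete to decide whether some weak basis contains one given element and avoids another.*

**Proof.** Take the node-edge incidence matrix over $\mathrm{GF}(2)$ of the graph in Section 3.1. Replace columns $f$ and $g$ by their sum $h$, with interval $[3,3]$. The bases avoiding $h$ are the spanning trees $T$ avoiding $f$ and $g$.

The condition of Lemma 2.1 for $h$ says that $h$ is spanned by the links and bypass edges of $T$. No such edge joins the clause stages to the variable stages. So this holds exactly when these edges span both $f$ and $g$. Hence $(\{e\},\{h\})$ is weak in the matroid if and only if $(\{e\},\{f,g\})$ is weak in the graph. Membership in NP again follows from Lemma 2.1. □

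## 4. Restricted interval data

We now identify the feature of the intervals that causes the hardness. Fix a nonempty set $\mathcal J$ of rational intervals, and consider the instances whose intervals all belong to $\mathcal J$. Write $\ell(A)$ and $u(A)$ for the endpoints of an interval $A$.

**Definition 4.1.** The set $\mathcal J$ has *depth at least* $d\ge1$ if it contains intervals $W,A_1,B_1,\dots,A_d,B_d$, not necessarily distinct, with
$$\ell(W)\le u(A_1)<\ell(B_1)\le u(A_2)<\ell(B_2)\le\dots\le u(A_d)<\ell(B_d)\le u(W).$$
It has *depth* 0 if this fails for $d=1$.

The depth thus counts successive gaps between intervals that fit inside a single interval. The intervals $[j,j+w]$, $j\in\mathbb Z$, have depth $w$ for each integer $w\ge0$.

We use a theorem of Robertson and Seymour [13]. Given a graph and disjoint terminal sets of total size $k$, one can decide in time $\varphi(k)n^3$, for some function $\varphi$, whether there are node-disjoint connected subgraphs, one containing each set.

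**Theorem 4.1.** *Consider the recognition of weak patterns with intervals from $\mathcal J$.*

*(i) If $\mathcal J$ has depth 0, the weak trees are the minimum spanning trees of a single scenario, and all patterns can be tested in polynomial time.*

*(ii) If $\mathcal J$ has depth exactly 1, the problem is NP-complete, but patterns of size $k$ can be tested in time $\psi(k)n^3$ for some function $\psi$.*

*(iii) If $\mathcal J$ has depth at least 2, the problem is NP-complete already for $|I|=1$ and $|O|=2$.*

**Proof of (i).** At depth 0, no interval meets two disjoint intervals. So intersection is an equivalence relation on the edge intervals. Choose a common point of each class, and let $c$ be the resulting scenario. Then $\ell_e\le u_f$ exactly when $c_e\le c_f$. By Lemma 2.1, the weak trees are the minimum spanning trees for $c$. Kruskal's algorithm, with $I$ first and $O$ last in ties, finds one that maximizes $|T\cap I|-|T\cap O|$. □

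**Proof of (ii).** For hardness, take $W,A_1,B_1$ from Definition 4.1. We reduce from the node-disjoint paths problem [9] in a connected graph $H$ with terminal pairs $(s_i,t_i)$. We may assume that the terminals are distinct and nonadjacent. Give the edges of $H$ the interval $W$. Add forbidden edges $f_i=\{s_i,t_i\}$ with interval $A_1$. Add a node $z$ and required edges $e_i=\{z,s_i\}$ with interval $B_1$.

Here $L_{f_i}=E(H)$ and $U_{e_i}=(I\setminus\{e_i\})\cup O$. The ends of $e_i$ are connected in $H_{e_i}$ exactly when $P_{f_i}$ meets another of the paths. So the pattern is weak if and only if the disjoint paths exist.

For the algorithm, we first split the problem into independent parts. Let $\nu(x)$ be the smallest lower bound of an edge that exceeds $x$, or $+\infty$ if there is none. For $e\in I$, let $w_e$ be the largest upper bound of an edge that is below $\ell_e$, or $-\infty$ if there is none. Give $f\in O$ the *level* $\nu(u_f)$, and give $e\in I$ the level $\nu(w_e)$. If these levels are equal, then $u_f<\ell_e$.

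Suppose $u_f<\ell_e$ and the levels differ. Then $\nu(u_f)\le w_e$, so every $h\in L_f$ satisfies
$$\ell_h\le u_f<\nu(u_f)\le w_e<\ell_e .$$
Since the depth is less than 2, we get $u_h<\ell_e$. Thus $P_f\subseteq U_e$, and $P_f$ has no effect on $H_e$. The conditions of Theorem 2.1 can therefore be checked separately for each of the at most $k$ levels.

Fix a level $t$, and put $L=\{h\notin O:\ell_h<t\}$ and $U=\{h:u_h<t\}$. At this level $L_f=L$ and $U_e=(I\setminus\{e\})\cup U$. Also $U\setminus O\subseteq L$. So we need a set $F$ with $U\setminus O\subseteq F\subseteq L$ such that

- $F$ connects the ends of every forbidden edge of level $t$, and
- $F\cup(U\cap O)\cup(I\setminus\{e\})$ does not connect the ends of $e$, for every required edge $e$ of level $t$.

Let $Z$ be the set of ends of edges in $I\cup O$, so $|Z|\le2k$. Both conditions depend only on the partition of $Z$ induced by the components of $F$. Enumerate the partitions that satisfy them, and contract $U\setminus O$ in $(V,L)$. A partition is induced by some admissible $F$ exactly when the images of its blocks lie in node-disjoint connected subgraphs of the contracted graph, one for each block. This is decided by [13]. □

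**Proof of (iii).** Take $W,A_1,B_1,A_2,B_2$ from Definition 4.1, and a formula with $p$ clauses and $q$ variables. Create nodes $z_0,\dots,z_p$ and $y_0,\dots,y_q$. For each occurrence of a literal in clause $j$, create a node joined to $z_{j-1}$ and $z_j$ with interval $W$.

A *connector* is a path of two edges, with intervals $W$ and $B_1$, through a new middle node. For each of the two literals of variable $i$, build a *track* of connectors from $y_{i-1}$ to $y_i$ through all occurrence nodes of that literal. Forbid edges $f=\{z_0,z_p\}$ and $g=\{y_0,y_q\}$, with intervals $A_1$ and $A_2$ respectively. Require an edge $e=\{z_0,y_0\}$ with interval $B_2$.

Suppose the pattern is weak. Since $\ell(B_1)>u_f$, the path $P_f$ traverses no connector. Neither path uses $e$. So $P_f$ visits every $z_j$ and one occurrence in each clause. Both paths lie in $H_e$, so they are node-disjoint. Hence $P_g$ avoids every $z_j$ and follows one track for each variable. Set the literals of these tracks to false. The occurrences on $P_f$ are then true, and the formula is satisfied.

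Conversely, given a satisfying assignment, route $P_f$ through true occurrences and $P_g$ along the tracks of false literals. These paths are node-disjoint and lie in $L_f$ and $L_g$. The set $U_e$ contains only $f$, $g$ and possibly the $B_1$-edges of the connectors. The middle node of an unused connector has degree at most one in $H_e$. So $H_e$ does not join the two paths, and the pattern is weak. □

The intervals $[c-1,c+1]$ with $c\in\{1,\dots,5\}$ have depth 2. This gives a counterpart to the one-sided algorithms of [4].

**Corollary 4.1.** *Given edge costs in $\{1,\dots,5\}$, it is NP-complete to decide whether changing each cost by at most 1 can produce a minimum spanning tree that contains one given edge and avoids two others.*

## 5. Linear formulations for weak trees

Instead of testing patterns, one might impose all inequalities valid for weak trees through a compact formulation. Let $\mathcal W(G)$ be the convex hull of the incidence vectors of the weak trees. The *extension complexity* of a polytope is the least number of inequalities in a linear system, with auxiliary variables allowed, whose solution set projects onto the polytope. It does not increase on passing to a face or a projection.

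At depth 0, $\mathcal W(G)$ is a face of the spanning tree polytope by Theorem 4.1(i). The multicommodity flow model used in [17] then describes it with $O(nm)$ inequalities. For all other depths we use the theorem of Rothvoss [14] that the perfect matching polytope of $K_N$, for even $N$, has extension complexity $2^{\Omega(N)}$.

**Theorem 5.1.** *For every instance, $\mathcal W(G)$ has extension complexity at most $3^n m(m+1)$. For every $\mathcal J$ of depth at least 1, there are $n$-node instances using three intervals of $\mathcal J$ for which it is $2^{\Omega(n)}$.*

**Proof.** For the lower bound, take $W,A_1,B_1$ from Definition 4.1 and let $N$ be even. Create *core* nodes $1,\dots,N$, two nodes $s_a,t_a$ for each core node $a$, and a node $z$. Use the following edges:

- $\{s_a,a\}$, $\{a,b\}$ and $\{b,t_a\}$ for all core nodes $a\ne b$, with interval $W$;
- $f_a=\{s_a,t_a\}$, with interval $A_1$;
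- $e_a=\{z,s_a\}$, with interval $B_1$.

This graph has $3N+1$ nodes. Other values of $n$ are reached by adding pendant edges.

Consider a spanning tree $T$ that contains every $e_a$. Deleting $z$ leaves $N$ components, one for each $s_a$. The only comparison in Lemma 2.1 that can fail is between a tree edge $e_b$ and a non-tree edge $f_a$. Hence $T$ is weak exactly when each $t_a$ lies in the component of $s_a$.

If $T$ is weak and $f_a\notin T$, then $T[f_a]$ avoids $z$ and all $s_b,t_b$ with $b\neq a$. It therefore starts with $s_a,a$ and continues to a second core node. So at most $N/2$ of the edges $f_a$ are missing from $T$. It follows that the equations
$$x_{e_a}=1\quad(a=1,\dots,N),\qquad \sum_a x_{f_a}=N/2$$
define a face of $\mathcal W(G)$.

For a tree on this face, $N/2$ components contain exactly two core nodes each, and these two nodes are adjacent in the tree. The core edges of the tree thus form a perfect matching.

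Conversely, take a perfect matching of the core. For each of its edges $\{a,b\}$ with $a<b$, take the path $s_a,a,b,t_a$ and the edge $f_b$. Together with all edges at $z$, these form a weak tree on the face. The face therefore projects onto the perfect matching polytope of $K_N$, and [14] gives the lower bound.

For the upper bound we turn a recursion into a linear system, by the method of [12]. A *state* is a pair $(S,t)$, where $\emptyset\ne S\subseteq V$ and $t$ is a lower bound of an edge or $\infty$. Let $\mathcal T(S,t)$ be the set of weak spanning trees of $G[S]$ whose lower bounds are all at most $t$. For $|S|=1$ this set contains only the empty tree.

A *split* of $(S,t)$ consists of a partition of $S$ into nonempty sets $S_1,S_2$ and an edge $h$ between them, such that $\ell_h\le t$ and $\ell_h\le u_{h'}$ for every edge $h'$ between $S_1$ and $S_2$. Its *children* are $(S_1,\ell_h)$ and $(S_2,\ell_h)$.

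For $|S|\ge2$, the members of $\mathcal T(S,t)$ are exactly the trees $T_1\cup T_2\cup\{h\}$ obtained from a split and trees $T_i\in\mathcal T(S_i,\ell_h)$. Indeed, every such tree satisfies Lemma 2.1. In the other direction, delete a tree edge with the largest lower bound and apply the same lemma.

Introduce a variable $y_\sigma\ge0$ for each split $\sigma$. For each state $R=(S,t)$ with $|S|\ge2$, impose
$$\sum_{\sigma\text{ a split of }R}y_\sigma=\mathbf 1[R=(V,\infty)]+\sum_{\sigma\text{ with child }R}y_\sigma . \tag{2}$$
Let $x_h$ be the sum of $y_\sigma$ over the splits with edge $h$. Every weak tree gives a 0–1 solution of this system.

Given any solution $y$, start at $(V,\infty)$ and recursively split each state reached, choosing its split with probability proportional to $y_\sigma$. A state occurs at most once in a run. By induction on decreasing $|S|$, the probability of reaching $R$ equals the right side of (2), and each split $\sigma$ is used with probability $y_\sigma$. In particular, every reached state with $|S|\ge2$ has a split of positive weight. The process therefore returns a weak tree whose expected incidence vector is $x$, so $x\in\mathcal W(G)$.

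The only inequalities are $y_\sigma\ge0$, and there are at most $3^nm(m+1)$ splits. □

## 6. Conclusion

We showed that the weak and strong edge tests of [17] extend to pairs of edges. Unless P = NP, no safe polynomial rule achieves the same for all triples in general graphs. Every fixed pattern size remains tractable in planar graphs and for intervals of depth at most one. With no complexity assumption, an exact linear formulation of the weak trees has exponential worst-case size as soon as the depth is positive.

These results concern preprocessing and do not change the known approximation bounds for the robust problem. We have not measured the computational value of the two-edge inequalities. We also leave open whether the planar case is fixed-parameter tractable in the size of the pattern.
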